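\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\osc}{osc}

\title{Secant Linearization and the Transport Switch:\\
A Sharp Statistical--Computational Gap in\\
Feature-Parameterized Inverse Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inverse optimal transport (IOT) learns a cost, and with it a transport plan, from $n$
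matched pairs. Its forward problem is tractable and its population objective is convex.
We show that it nevertheless has a statistical--computational gap, and we locate both
ends of the gap. The marginals are known, the cost is a bounded linear combination of $F$
features, and $\eps$ is the regularization level. None of our rates depends on the number
of states, the smallest plan entry or a condition number.

T1 (minimax rate): the minimax squared Hellinger risk for the plan is of order
$F\log(1/\eps)/n$. The upper bound always holds. The lower bound, logarithm included, holds
for $F$ and $n$ up to $\exp(\eps^{-1/2})$.
T2 (computational barrier): under a standard cryptographic assumption, no polynomial-time
estimator attains the rate $F\eps^{-1+\gamma}/n$ for any $\gamma>0$, even for uniform
marginals and bilinear costs. For estimators that return a cost, $\mathrm{NP}\ne\mathrm{RP}$
already rules out this rate.
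T3 (attainment): a polynomial-time estimator attains $F/(\eps n)$.
T4 (cost recovery): the same estimator recovers the cost, in the plan-weighted norm modulo
the gauge, at the minimax rate $F/n$.

In the worst case, learning the plan therefore takes order $F\log(1/\eps)$ pairs, and
learning it efficiently takes $F\eps^{-1+o(1)}$ pairs.

\textbf{Dependency structure.} The upper bounds come from one self-bounding inequality.
The lower bound of T1 and both parts of T2 come from one construction, the transport switch.
\end{abstract}

\section{Introduction}

\textbf{The problem.} In lineage tracing, data integration and semi-supervised matching,
the two populations are easy to observe and matched pairs are scarce. One posits a cost
$C_\theta=-\theta^\top\varphi$, fits it to the available pairs, and predicts the remaining
transitions by the entropic plan $\pi_\theta$. How many pairs does this take?

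Dong, Li, Gong, Li and Liu~\cite{dong} study this model with known marginals. Their
constants depend on the smallest plan entry $\pi_{\min}$, which they show can be
exponentially small in $1/\eps$. They also report that cross-entropy fitting often stalls
in a wrong basin. They leave open both minimax lower bounds and the global optimization
landscape. We show that these two questions are linked. The dependence on $1/\eps$ is only
logarithmic if computation is free, but it is essentially linear for the best efficient
method.

\textbf{Core contribution: both ends of the gap.} The table gives the worst-case rates.
The theorems specify the parameter ranges.
\begin{center}
\begin{tabular}{lll}
\toprule
Loss & Unrestricted time & Polynomial time\\
\midrule
Plan, squared Hellinger & $F\log(1/\eps)/n$ \ (T1) & $F\eps^{-1+o(1)}/n$ \ (T2, T3)\\
Plan of the fitted cost, KL & $F/(\eps n)$ \ (T4) & $F/(\eps n)$ \ (T3)\\
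Cost, plan-weighted, modulo gauge & $F/n$ \ (T4) & $F/n$ \ (T4)\\
\bottomrule
\end{tabular}
\end{center}
Under subexponential security, there are models in which
$\mathrm{polylog}(1/\eps)$ pairs suffice to learn the plan, while every efficient estimator
needs $\eps^{-1+o(1)}$ pairs. This holds although the estimator can read all the feature
tables and solve the forward problem to high precision.

\textbf{Overview of the method.} The \emph{transport switch} performs a shortest-path
computation on a few states. The marginal constraints then copy its outcome along a long
chain of states. Samples land on the chains, so they reveal outcomes but hide the
computation. Entropy destroys chains longer than about $1/\eps$, which sets the threshold.

The \emph{secant linearization} gives the matching algorithm. It replaces the derivative of
$\log\pi_\theta$ at one parameter by the best affine fit over the parameters still under
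consideration. This yields unbiased convex losses whose variance decreases with the current
error. The logarithmic upper bound comes from a four-point identity that bounds the
doubling dimension of the model.

\textbf{Comparison with earlier IOT work.} Convex estimation of bilinear costs goes back to
Dupuy and Galichon~\cite{dupuy}, and Stuart and Wolfram~\cite{stuart} give a Bayesian
formulation. Andrade, Peyr\'e and Poon prove sparsistency with a sample size exponential in
$1/\eps$~\cite{andrade1}, and a general recovery theorem based on local
curvature~\cite{andrade2}. They estimate the marginals from the data, which is a harder
observation model than that of~\cite{dong} and of this paper. Peyr\'e, Poon and
Tron~\cite{tron} treat $\eps\to0$ under smoothness and spanning conditions. Persiianov et
al.~\cite{persiianov} develop the semi-supervised viewpoint. For inverse reinforcement
learning, Schlaginhaufen and Kamgarpour~\cite{irl} obtain fast rates with terms that depend
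on the curvature at the optimum. To our knowledge, neither the logarithmic minimax rate nor
a computational barrier was known for IOT.

\textbf{Borrowed ideas.} Deriving hardness of learning from pseudorandom functions, or from
NP-hardness for proper learners, is classical~\cite{kearns,pitt}. So are cryptographic gaps
in sample complexity~\cite{decatur}. Rohatgi et al.~\cite{rohatgi} prove a tradeoff for
misspecified autoregressive models; our hard models are correctly specified. Variance
reduction from known marginals appears in~\cite{brw}. Exponential weights with
least-squares loss estimates come from linear bandits~\cite{bubeck}.
Lemma~\ref{lem:self} is a version of standard comparisons for bounded likelihood
ratios~\cite{birgemassart}. The first part of Lemma~\ref{lem:switch} is an exponential
convergence bound of the kind proved by Weed~\cite{weed}.

\textbf{Strength of the claims.} T1, T3 and T4 are unconditional. T2 is conditional on the
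stated complexity assumptions. All lower bounds are worst-case over the features, so
particular models can be easier. The algorithm of T3 is polynomial, but we make no claim
about its practical speed.

\textbf{Open problems.} (i) Our hard models have roughly $F/\eps^2$ states or more. We do
not determine the efficient threshold for smaller state spaces. (ii) We do not determine
how many unpaired observations can replace exact knowledge of the marginals.

\textbf{Notation.} Throughout, $\beta=1/\eps\ge2$. The symbols $\lesssim$, $\gtrsim$ and
$\asymp$ hide absolute constants. We write $\mu(f)=\int f\,d\mu$,
$\osc f=\max f-\min f$ and $H^2(p,q)=\frac12\sum(\sqrt p-\sqrt q)^2$. Recall that
$2H^2\le\KL$ and $H^2\le\TV\le\sqrt2H$.

\section{Preliminaries}

\textbf{Models.} A \emph{model} consists of strictly positive marginals $a,b$ on two finite
sets, features $\varphi(i,j)$ of dimension at most $F$, and a bounded polytope $\Theta$ such
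that
\[
\|C_\theta\|_\infty\le1\quad(\theta\in\Theta),\qquad C_\theta(i,j)=-\theta^\top\varphi(i,j).
\]
The polytope need not be full-dimensional, and no rank condition is imposed. Let
$\mathcal M(a,b)$ be the set of couplings and put $M_P=\E_P\varphi$. The entropic plan
$\pi_\theta$ is the maximizer in
\[
W(\theta)=\max_{P\in\mathcal M(a,b)}\bigl\{\beta\langle\theta,M_P\rangle-\KL(P\|a\otimes b)\bigr\}.
\]
The function $W$ is convex and $|W|\le\beta$. Write $M(\theta)=M_{\pi_\theta}$.

\textbf{Observation model.} An estimator receives the model and $n$ independent pairs
$Z_1,\dots,Z_n\sim\pi_\theta$, and returns a probability matrix $\widehat\pi$. It is
\emph{proper} if it returns $\widehat\theta\in\Theta$, with
$\widehat\pi=\pi_{\widehat\theta}$. It is \emph{efficient} if it is a randomized algorithm
whose running time is polynomial in $n$, $\beta$ and the bit length of the model, with
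$\varphi$ given as a full table. Between two couplings, $H^2$ is the $a$-weighted average
squared Hellinger distance between the rows of their transition operators.

\textbf{Log-densities.} With potentials centered so that $a(f_\theta)=b(g_\theta)=0$, the
Sinkhorn form of the plan is
\begin{equation}\label{eq:ell}
\ell_\theta(i,j):=\log\frac{\pi_\theta(i,j)}{a_ib_j}
=-\beta C_\theta(i,j)+f_\theta(i)+g_\theta(j)-W(\theta).
\end{equation}
The constant is identified by integrating against $\pi_\theta$. Hence every
$P\in\mathcal M(a,b)$ satisfies
\begin{equation}\label{eq:D}
\E_P\ell_\theta=\beta\langle\theta,M_P\rangle-W(\theta),\qquad
D_P(\theta):=\KL(P\|\pi_\theta)=\KL(P\|a\otimes b)-\E_P\ell_\theta .
\end{equation}
So $D_P$ is convex and $\osc D_P\le4\beta$. The empirical cross-entropy need not be convex,
since the potentials do not average to zero over the sample.

By~\eqref{eq:ell}, the products $\pi_\theta(i,j)\pi_\theta(i',j')$ and
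$\pi_\theta(i,j')\pi_\theta(i',j)$ agree up to a factor $e^{4\beta}$. Summing over $i',j'$
gives
\begin{equation}\label{eq:bounded}
|\ell_\theta|\le4\beta .
\end{equation}
The ellipsoid method, applied to the strongly concave problem defining $W$, therefore
computes $W(\theta)$ and $\ell_\theta$ to $p$ bits in time polynomial in $p$, $\beta$ and
the input length.

\textbf{Published results used below.}
\begin{enumerate}
\item[(R1)] (Le Cam--Birg\'e~\cite{lecam,birge}.) Suppose that, in a family of
distributions, every Hellinger ball is covered by $e^{\Delta}$ balls of half its radius,
where $\Delta\ge1$. Then some estimator with values in the family has
$\E H^2\lesssim\Delta/n$ uniformly over the family.
\item[(R2)] (Borell's lemma; see~\cite{lv1}.) There are absolute $c_1,c_2>0$ such that a
centered real log-concave variable $X$ of variance $\sigma^2$ satisfies
$\E X^4\lesssim\sigma^4$, and $\log\E e^{tX}\le c_2t^2\sigma^2$ for $|t|\sigma\le c_1$.
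\item[(R3)] (Log-concave sampling~\cite{lv1,lv2}.) Let $U$ be convex on a bounded rational
polytope and given by an evaluation oracle. The density proportional to $e^{-U}$ can be
sampled within total variation $\tau$ in time polynomial in the input length,
$\log(2+\osc U)$ and $1/\tau$.
\item[(R4)] (Barrington~\cite{barrington}.) A fan-in-two Boolean circuit of depth $h$ is
computed by a deterministic branching program of size $2^{O(h)}$.
\end{enumerate}

\section{Secant Linearization and the Transport Switch}

\subsection{The self-bounding inequality}

\begin{lemma}\label{lem:self}
For $P\in\mathcal M(a,b)$ and $\theta,\theta'\in\Theta$,
\begin{align}
\E_P(\ell_\theta-\ell_{\theta'})^2&\le20\beta\,\bigl(D_P(\theta)+D_P(\theta')\bigr),\label{eq:self}\\
\KL(\pi_\theta\|\pi_{\theta'})&\le18\beta\,H^2(\pi_\theta,\pi_{\theta'}).\label{eq:klh}
\end{align}
\end{lemma}

\begin{proof}
Let $\psi(u)=e^{-u}+u-1$. Then $\psi(u)\ge u^2/(2+|u|)$. For $u\le0$ this follows from
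$\psi(u)\ge u^2/2$. For $u\ge0$ it says $(2+u)e^{-u}+u-2\ge0$, and this function vanishes at
$0$ and is increasing.

On the support of $P$, put $u=\log(P/\pi_\theta)$ and $u'=\log(P/\pi_{\theta'})$. Then
$\E_P\psi(u)\le D_P(\theta)$, and likewise for $u'$. By~\eqref{eq:bounded},
$s=|u-u'|\le8\beta$. One of $|u|,|u'|$ is at least $s/2$, so
\[
\psi(u)+\psi(u')\ge\frac{s^2}{8+2s}\ge\frac{s^2}{20\beta}.
\]
Taking expectations proves~\eqref{eq:self}.

Next let $u=\ell_\theta-\ell_{\theta'}$ and $v=1-e^{-u/2}$. Under $\pi_\theta$ we have
$\KL=\E\psi(u)$ and $2H^2=\E v^2$. Also $\psi(u)=v^2-2(v+\log(1-v))$. For $v\le0$ this is
at most $2v^2$. For $v>0$ it equals
\[
v^2\Bigl(2+2\sum_{k\ge1}\frac{v^k}{k+2}\Bigr)\le(2+u)v^2 .
\]
Thus $\KL\le(4+16\beta)H^2\le18\beta H^2$.
\end{proof}

\subsection{The secant linearization}

Let $\widehat\mu$ be a finitely supported distribution on $\Theta$ whose support has the
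same affine hull as $\Theta$. The \emph{secant linearization} at a pair $z$ is the affine
function $A_z$ closest in $L^2(\widehat\mu)$ to
\[
\theta\longmapsto\ell_\theta(z)+W(\theta).
\]
It is a nonlocal counterpart of the Sinkhorn linearization of~\cite{dong}.

\begin{lemma}\label{lem:secant}
Let $Z\sim P\in\mathcal M(a,b)$ and $\xi(\theta)=A_Z(\theta)-\beta\langle\theta,M_P\rangle$.
Then
\[
\E\xi(\theta)=0\quad(\theta\in\Theta),\qquad
\widehat\mu(\xi^2)\le64\beta^2,\qquad
\E\Var_{\widehat\mu}(\xi)\le20\beta\,\widehat\mu(D_P).
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:D}, $\xi$ is the orthogonal projection of
$e(\theta)=\ell_\theta(Z)-\E_P\ell_\theta$ onto the affine functions. The projection is
linear, $\E e=0$ and $|e|\le8\beta$. This gives the first two claims. Constants are affine,
so the projection does not increase variance. Finally,
\[
\E\Var_{\widehat\mu}(e)=\frac12\iint\Var_P(\ell_\theta-\ell_{\theta'})\,
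d\widehat\mu(\theta)\,d\widehat\mu(\theta'),
\]
and~\eqref{eq:self} applies.
\end{proof}

\subsection{The transport switch}

A \emph{network} is a directed acyclic graph on $S$ vertices without parallel arcs. It has a
root $o$ with no incoming arcs and two terminals $t_0,t_1$ with no outgoing arcs. Each arc
has a weight that is an affine function $[0,1]^d\to[0,1]$ of a vector $w$. A \emph{route} is
a path from $o$ to a terminal.

The network has \emph{margin} $\delta>0$ at $w$ if one route has weight at most $1-\delta$
and every other route is heavier by at least $\delta$. Its \emph{output} $y(w)\in\{0,1\}$ is
then the index of the terminal of that route.

Fix $L\ge S$. To form a \emph{switch}, join each terminal back to $o$ by a directed path
through $L$ new vertices, called a \emph{tail}. Add a loop at every vertex except $o$. All
new arcs and loops have weight $0$. A switch has $S+2L\le3L$ vertices.

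Now take a disjoint union of switches and of \emph{idle} vertices, each idle vertex carrying
only a loop of weight $0$. Let $K$ be the total number of vertices. Use this set for both
sources and targets, with uniform marginals. Call $(i,j)$ \emph{allowed} if it is an arc or
a loop, and let its cost be its weight. Give every other pair cost $1$.

The vector $\theta$ lists the vectors $w$ used by the networks, together with one coordinate
fixed at $1$ that carries the constant terms. This defines a model with
$\Theta=\{1\}\times[0,1]^{F'}$, where $F'$ is the total number of network parameters.

Suppose every network has margin $\delta$ at $\theta$. Let $\sigma$ be the permutation that,
in each switch, follows the lightest route and its tail and fixes all other vertices. It
also fixes the idle vertices. Let $P_\theta$ be uniform on the pairs $(i,\sigma(i))$.

On the $2L$ tail vertices of a switch, $\sigma$ depends only on the output $y$. Let $E_y$ be
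the corresponding set of $2L$ pairs. The sets $E_0$ and $E_1$ are disjoint. We \emph{decode}
a probability matrix $\widehat\pi$ at this switch by choosing a $y$ that maximizes
$\widehat\pi(E_y)$.

\begin{lemma}\label{lem:switch}
Put $\zeta=eK\exp(-\delta\beta/(3L))$. Then $\TV(\pi_\theta,P_\theta)\le\zeta$. If
$\widehat\pi$ is decoded wrongly at $k$ switches, then
\begin{equation}\label{eq:decode}
H^2(\widehat\pi,\pi_\theta)\ge\frac{kL}{4K}-\zeta .
\end{equation}
The same holds if the pairs that are not allowed have arbitrary costs of at least $1$.
\end{lemma}

\begin{proof}
Let a permutation $\tau$ differ from $\sigma$ on some switch. If a row of that switch uses a
pair that is not allowed, the rows of the switch cost at least $1$ in total. Otherwise
$\tau$ permutes the switch. Every cycle other than a loop passes through $o$, and $o$ has no
loop, so $\tau$ consists of a different route, its tail, and loops. In both cases these rows
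cost at least $\delta$ more than under $\sigma$. The same is true at an idle vertex. Hence
\[
\sum_i\bigl[C_\theta(i,\tau(i))-C_\theta(i,\sigma(i))\bigr]
\ge\frac{\delta}{3L}\,\#\{i:\tau(i)\ne\sigma(i)\}.
\]

Let $p=\pi_\theta\{j\ne\sigma(i)\}=\TV(\pi_\theta,P_\theta)$. By Birkhoff's theorem,
$\langle C_\theta,\pi_\theta-P_\theta\rangle\ge\delta p/(3L)$. By optimality of
$\pi_\theta$, the left side is at most $\eps$ times the conditional entropy of $j$ given $i$
under $\pi_\theta$. Fano's inequality bounds that entropy by $p\log(eK/p)$. Thus
$p\le\zeta$.

At a wrongly decoded switch with output $y$, let $u=\widehat\pi(E_y)$, so that
$\widehat\pi(E_{1-y})\ge u$. The pairs in $E_0\cup E_1$ contribute at least
$(\sqrt{2L/K}-\sqrt u)^2+u\ge L/K$ to $2H^2(\widehat\pi,P_\theta)$. Sum over the $k$
switches and use $H^2(\widehat\pi,P_\theta)\le2H^2(\widehat\pi,\pi_\theta)+2\zeta$.
\end{proof}

\subsection{From estimation to prediction}

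Take $m$ networks on $S$ vertices each, and a distribution $\nu$ on $[0,1]^d$. Assume that
all the networks have margin $\delta$ on the support of $\nu$, with outputs
$y_1(w),\dots,y_m(w)$. For $F>d$ put
\begin{equation}\label{eq:param}
T=\Bigl\lfloor\frac{F-1}{d}\Bigr\rfloor,\qquad L=mS,\qquad K=12L\max(Tm,n).
\end{equation}
Build $T$ groups of $m$ switches, one switch per network, with group $q$ using its own vector
$w^{(q)}$. Add idle vertices until there are $K$ vertices. This model has $1+Td\le F$
features.

\begin{lemma}\label{lem:reduction}
Suppose $n\zeta\le10^{-3}$, and suppose an estimator for this model satisfies
\[
\sup_\theta\E H^2(\widehat\pi,\pi_\theta)\le\frac1{480}\min\Bigl(1,\frac{Tm}{n}\Bigr).
\]
Let $w\sim\nu$, and let $x$ be independent and uniform on $[m]$. Then $y_x(w)$ can be
predicted from $x$ and $(y_{x'}(w))_{x'\ne x}$ with success probability at least $0.6$. The
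predictor uses one run of the estimator, $T-1$ draws from $\nu$, and polynomial additional
time.
\end{lemma}

\begin{proof}
The predictor picks $q$ uniformly from $[T]$ and regards the unknown $w$ as $w^{(q)}$. It
draws the other vectors from $\nu$. It can now compute $\sigma(i)$ for all $i$ except the
$mS=L$ network vertices of group $q$ and the $2L$ tail vertices of switch $(q,x)$.

It draws $n$ uniform rows and gives up if one of them is exceptional. This has probability
at most $3Ln/K\le1/4$. Otherwise it runs the estimator on the pairs $(i,\sigma(i))$ and
decodes switch $(q,x)$.

The pairs $(i,\sigma(i))$ have law $P_\theta^{\otimes n}$, which is within $n\zeta$ of
$\pi_\theta^{\otimes n}$. The index $(q,x)$ is uniform and independent of $\theta$.
By~\eqref{eq:decode}, the probability of giving up or erring is at most
\[
\frac14+n\zeta+\frac{4K}{LTm}\Bigl(\sup_\theta\E H^2+\zeta\Bigr).
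\]
Since $4K/(LTm)=48\max(1,n/(Tm))$, this is at most $0.25+0.1+49n\zeta<0.4$.
\end{proof}

\section{T1: The Minimax Rate}

\subsection{Statement}

\begin{theorem}\label{thm:T1}
\textup{(a)} Every model admits a proper estimator with
\[
\sup_{\theta\in\Theta}\E H^2(\pi_{\widehat\theta},\pi_\theta)\lesssim\frac{F\log(1/\eps)}{n}.
\]
\textup{(b)} Let $\eps$ be smaller than an absolute constant, $F\ge2$, and
$\max(F,n)\le\exp(\eps^{-1/2})$. There is a model with uniform marginals in which every
estimator satisfies
\[
\sup_{\theta\in\Theta}\E H^2(\widehat\pi,\pi_\theta)\gtrsim
\min\Bigl(1,\frac{F\log(1/\eps)}{n}\Bigr).
\]
\end{theorem}

\subsection{Proof}

\textbf{Upper bound.} Let $B\subset\Theta$ parameterize a Hellinger ball of radius $R$.
By~\eqref{eq:klh}, all divergences between its plans are at most $t=72\beta R^2$. For
$\theta_1,\dots,\theta_4\in B$, write $D_{kl}=\KL(\pi_{\theta_k}\|\pi_{\theta_l})$.
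Equation~\eqref{eq:D} gives the four-point identity
\begin{equation}\label{eq:four}
\beta\langle\theta_1-\theta_2,\,M(\theta_3)-M(\theta_4)\rangle=D_{41}+D_{32}-D_{42}-D_{31}.
\end{equation}
Define a seminorm adapted to this ball by
\[
\|v\|_B=\sup_{\theta,\theta'\in B}\beta\,\bigl|\langle v,M(\theta)-M(\theta')\rangle\bigr|.
\]
By~\eqref{eq:four}, $B$ has diameter at most $2t$ in this seminorm. Taking
$(\theta_3,\theta_4)=(\theta_1,\theta_2)$ gives
\[
\|\theta_1-\theta_2\|_B\ge D_{12}+D_{21}\ge4H^2(\pi_{\theta_1},\pi_{\theta_2}).
\]
So a subset of $B$ that is $R/2$-separated in Hellinger distance is $R^2$-separated in
$\|\cdot\|_B$. Comparing volumes in the quotient by the kernel of the seminorm, such a subset
has at most
\[
(1+4t/R^2)^F=(1+288\beta)^F
\]
points. A maximal separated subset is a cover, so (R1) proves (a).

\textbf{Lower bound.} Let $m=\lfloor\frac1{10}\log_2\beta\rfloor$ and $d=1$. Let $\nu$ be
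uniform on the grid $\{0,2^{-m},\dots,1-2^{-m}\}$. For $x\in[m]$, network $x$ has one middle
vertex for each grid point $s$. The arc from $o$ to this vertex has weight
\[
\tfrac14(1+s^2-2sw)=\tfrac14\bigl(1-w^2+(s-w)^2\bigr)\in[0,\tfrac12].
\]
An arc of weight $0$ leads from it to the terminal indexed by the $x$th binary digit of $s$.

On the grid, the margin is $\delta=4^{-m-1}$ and $y_x(w)$ is the $x$th digit of $w$. These
digits are independent fair bits, so no predictor succeeds with probability above $1/2$.

Here $S=2^m+3$ and $L=mS$. For large $\beta$ we get $\delta\beta/(3L)\ge\beta^{2/3}$ and
$nK\le\beta e^{2\sqrt\beta}$. Hence $n\zeta\le10^{-3}$. By Lemma~\ref{lem:reduction}, the
risk exceeds $\frac1{480}\min(1,(F-1)m/n)$. \qed

\begin{remark}[Sparse costs]
If $\theta$ is $s$-sparse, apply the volume comparison in each of the $\binom Fs$ coordinate
subspaces. The risk is then $\lesssim s\log(eF/(s\eps))/n$, with no incoherence or
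irrepresentability condition.
\end{remark}

\section{T2: The Computational Barrier}

\subsection{Statement}

\begin{assumption}[Pseudorandom functions of logarithmic depth]\label{asm:prf}
There are functions $G_w:\{0,1\}^\lambda\to\{0,1\}$, with a binary key $w$ sampled in time
polynomial in $\lambda$, such that:
\begin{enumerate}
\item[\textup{(i)}] $(w,x)\mapsto G_w(x)$ has fan-in-two circuits of depth $O(\log\lambda)$;
\item[\textup{(ii)}] oracle circuits of polynomial size have negligible advantage in
distinguishing $G_w$ from a uniformly random function.
\end{enumerate}
The security is \emph{subexponential} if \textup{(ii)} holds for circuits of size
$2^{\lambda^c}$, for some $c\in(0,1)$.
\end{assumption}

Naor and Reingold~\cite{naor} construct such functions, with preprocessed keys, from the
decisional Diffie--Hellman assumption and also from the hardness of factoring Blum integers.
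Here both are understood against circuits.

\begin{theorem}\label{thm:T2}
Fix $\gamma\in(0,1)$ and $\alpha\ge1$.

\textup{(a)} Suppose Assumption~\ref{asm:prf} holds, and fix an efficient estimator. For all
large integers $\beta$, all $\beta^{1/\alpha}\le F\le\beta^\alpha$ and all
$n\le\beta^\alpha$, there is a model with uniform marginals on $\beta^{O(\alpha)}$ states in
which
\[
\sup_{\theta\in\Theta}\E H^2(\widehat\pi,\pi_\theta)\ge
\frac1{480}\min\Bigl(1,\frac{F\eps^{-1+\gamma}}{n}\Bigr).
\]
The cost can be taken bilinear, $C(i,j)=-u_i^\top\mathbf Av_j$, with the entries of
$\mathbf A$ as the parameters. Under subexponential security, the condition
$F\ge\beta^{1/\alpha}$ can be replaced by $F\ge(\log\beta)^{c'}$ for a constant $c'$.

\textup{(b)} Unless $\mathrm{NP}=\mathrm{RP}$, no efficient proper estimator has
$\sup_\theta\E H^2=O(F^\alpha\eps^{-1+\gamma}/n)$ over all models with uniform marginals.
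\end{theorem}

In particular, no polynomial-time scheme of restarts or warm starts for cross-entropy
fitting can attain the rate of Theorem~\ref{thm:T1} in general.

\subsection{Proof}

\textbf{Branching programs are networks.} Consider a node of a deterministic branching
program that queries $w_k$. Give weight $w_k$ to its arc for the answer $0$, and weight
$1-w_k$ to its arc for the answer $1$. Subdivide parallel arcs, putting weight $0$ on the
added arc. At a Boolean $w$, the computation path has weight $0$ and every other route has
weight at least $1$. So the network has margin $1$ and returns the value of the program.

\textbf{Part (a).} By (R4), each function $w\mapsto G_w(x)$ is the output of a network. Pad
these networks with isolated vertices to a common size $S$. Both $S$ and the key length $d$
are at most $\lambda^{c_3}$, for a constant $c_3$. Put
\[
\kappa=\tfrac14\min(\gamma,1/\alpha),\qquad
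\lambda=\lfloor\beta^{\kappa/c_3}\rfloor,\qquad
m=\lceil\beta^{1-\gamma/2}\rceil .
\]
For large $\beta$ we have $m\le2^\lambda$. Use the networks of $m$ distinct inputs $x$, and
let $\nu$ be the key distribution. Since $S,d\le\beta^{\gamma/4}$ and $d\le F/2$, the
parameters~\eqref{eq:param} satisfy
\[
\frac{\beta}{3L}\ge\frac{\beta^{\gamma/4}}6,\qquad
Tm\ge\frac{Fm}{2d}\ge\tfrac12F\beta^{1-3\gamma/4}\ge F\beta^{1-\gamma},\qquad
K\le\beta^{O(\alpha)}.
\]
In particular $n\zeta\to0$.

If the claimed bound failed, Lemma~\ref{lem:reduction} would give a predictor of size
polynomial in $\beta$, hence in $\lambda$. Given an oracle, query it at the $m$ inputs, hide
a random one of the answers, and accept if the predictor recovers it. This accepts $G_w$
with probability at least $0.6$ and a random function with probability at most $1/2$. For
large $\beta$ this contradicts Assumption~\ref{asm:prf}.

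Under subexponential security, take $\lambda=\lceil(\log\beta)^{2/c}\rceil$ instead. Then $S$
and $d$ are polylogarithmic in $\beta$, and the distinguisher has size below
$2^{\lambda^c}$. The argument applies whenever $F\ge2d$.

\textbf{Bilinear costs.} In the model above, each vertex $i$ has a set $\mathcal N_i$ of at
most three allowed targets. Label the vertices by distinct strings of
$l=\lceil\log_2K\rceil$ bits, and let $\Delta$ denote Hamming distance. Define
\[
\widetilde C_\theta(i,j)=\prod_{k\in\mathcal N_i}\Delta(j,k)
+\sum_{k\in\mathcal N_i}C_\theta(i,k)
\prod_{k'\in\mathcal N_i\setminus\{k\}}\frac{\Delta(j,k')}{\Delta(k,k')}.
\]
This equals $C_\theta(i,j)$ on allowed pairs and lies in $[1,4l^3]$ elsewhere. So
Lemma~\ref{lem:switch} applies to the normalized cost $\widetilde C_\theta/(4l^3)$, with
$\beta$ replaced by $\beta/(4l^3)$.

For fixed $i$, this cost is linear in $\theta$ and is a polynomial of degree at most three
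in the bits of $j$. Let $v_j$ list the $p\le(l+1)^3$ monomials of degree at most three in
those bits. The cost is then $-u_i^\top(\theta\otimes I_p)v_j$ for known vectors $u_i$.

Take as parameters all matrices $\mathbf A$ of this shape with entries in $[-1,1]$ and
$|u_i^\top\mathbf Av_j|\le1$ for all $i,j$. This multiplies the number of features by $p^2$.
Both $p^2$ and $4l^3$ are polylogarithmic in $\beta$. We may therefore run the construction
with $F$ reduced by a polylogarithmic factor. The spare factors $\beta^{\gamma/4}$ in the
bounds on $\beta/(3L)$ and $Tm$ absorb both losses.

\textbf{Part (b).} We may assume that $\gamma$ is rational. Given a 3-CNF formula in $d$
variables, take the branching program that checks its clauses in turn. Let $t_1$ be its
accepting node, and leave its rejecting node as a dead end. Add a new terminal $t_0$ and an
arc $o\to t_0$ of weight $1/4$. Pad the network so that its size $S$ exceeds $d$.

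At a satisfying assignment, the network has margin $1/4$ and output $1$. Now let
$w\in[0,1]^d$ be a point whose rounding to a nearest Boolean vector does not satisfy the
formula. Every route to $t_1$ contains an arc that disagrees with the rounding, so it has
weight at least $1/2$. At such a $w$ the network has margin $1/4$ and output $0$.

Use a single switch, with
\[
n=S^{k},\qquad L=4nS,\qquad K=S+2L,\qquad\beta=\lceil L^{1+\gamma}\rceil,
\]
where $k$ is a fixed integer with $k\gamma^2>\alpha+2$. As $S\to\infty$ we have
$n\zeta\to0$, and the assumed risk is $O(S^\alpha(nS)^{1-\gamma^2}/n)=o(1)$.

Let $\theta$ encode a satisfying assignment. If the rounding of $\widehat\theta$ does not
satisfy the formula, then $\pi_{\widehat\theta}(E_0)\ge2/3-\zeta$. The switch is then decoded
wrongly, and~\eqref{eq:decode} gives $H^2\ge1/12-\zeta$. By Markov's inequality, the rounding
satisfies the formula with probability $1-o(1)$.

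The sample can be simulated without knowing $\theta$. Draw $n$ uniform rows, and give up if
one is a network vertex. This has probability at most $nS/K\le1/8$. Otherwise use the
corresponding pairs of $E_1$. We thus find a satisfying assignment, if one exists, in
polynomial time and with probability at least $7/8-o(1)$. Hence
$\mathrm{NP}=\mathrm{RP}$. \qed

\section{T3: Attaining the Barrier}

\subsection{Statement}

The result allows misspecification.

\begin{theorem}\label{thm:T3}
For each rational $\rho\in(0,1]$ there is an efficient proper estimator with the following
property. In every model, for independent samples from any $P\in\mathcal M(a,b)$,
\[
\E\,\KL(P\|\pi_{\widehat\theta})-(1+\rho)\min_{\theta\in\Theta}\KL(P\|\pi_\theta)
\lesssim\frac{F}{\rho\,\eps n}.
\]
In particular, if $P=\pi_\theta$ and $\rho=1$, then
$2\E H^2(\pi_{\widehat\theta},\pi_\theta)\le
\E\,\KL(\pi_\theta\|\pi_{\widehat\theta})\lesssim F/(\eps n)$.
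\end{theorem}

\subsection{Proof}

\textbf{The estimator.} Densities and covariances are taken in the affine hull of $\Theta$,
which we may assume is not a point. Let $\eta=c_0\rho\eps$, where $c_0\le1/200$ is a small
absolute constant. Let $N$ be a large constant multiple of $F^2n^2$. For $r=1,\dots,n$:
\begin{enumerate}
\item Draw $\vartheta_{r,0},\dots,\vartheta_{r,N}$ independently from the log-concave
density on $\Theta$
\[
\mu_r\propto\exp\Bigl(-\frac\eta r\sum_{s<r}s\,(W-A_s)\Bigr).
\]
\item Let $\widehat\mu_r$ be the empirical distribution of
$\vartheta_{r,1},\dots,\vartheta_{r,N}$. Let $A_r$ be the secant linearization at $Z_r$ with
respect to $\widehat\mu_r$.
\end{enumerate}
Return $\widehat\theta=\frac{2}{n(n+1)}\sum_rr\,\vartheta_{r,0}$.

\textbf{Step 1: good designs.} Call round $r$ \emph{good} if
$\Cov(\widehat\mu_r)\succeq\frac12\Cov(\mu_r)$. In coordinates where $\mu_r$ is centered and
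isotropic, (R2) gives $\E|\vartheta|^4\lesssim F^2$. The empirical second-moment matrix
therefore has mean squared Frobenius error $\lesssim F^2/N$. The empirical mean has mean
squared norm at most $F/N$. By Markov's inequality, a round is bad with conditional
probability at most $1/(2n^2)$.

We first analyze an ideal process, with exact computation and with each round's design
conditioned to be good. Write
\[
D_*=\min_\Theta D_P,\qquad D=D_P-D_*\in[0,4\beta],\qquad
\xi_r=A_r-\beta\langle\cdot,M_P\rangle,\qquad d_r=\E\mu_r(D).
\]
Conditioning at most doubles the expectation of $\widehat\mu_r(D_P)$. Since $\xi_r$ is
affine, $\Var_{\mu_r}(\xi_r)\le2\Var_{\widehat\mu_r}(\xi_r)$. The sample $Z_r$ is independent
of the past and of the design, so Lemma~\ref{lem:secant} gives
\begin{equation}\label{eq:var}
\E\mu_r(\xi_r)=0,\qquad\Var_{\mu_r}(\xi_r)\le128\beta^2,\qquad
\E\Var_{\mu_r}(\xi_r)\le80\beta(d_r+D_*).
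\end{equation}
Put $U_0=0$ and $U_r=\frac\eta r\sum_{s\le r}s(D-\xi_s)$. By~\eqref{eq:D}, $W-A_s$ and
$D-\xi_s$ differ by a constant. Hence
\begin{equation}\label{eq:rec}
\mu_r\propto e^{-(1-1/r)U_{r-1}},\qquad U_r=(1-\tfrac1r)U_{r-1}+\eta(D-\xi_r).
\end{equation}

\textbf{Step 2: a crude deterministic bound.} Let $\mu\propto e^{-U}$ on $\Theta$, with $U$
convex and $\osc U\le\omega$. We claim that every affine $\xi$ satisfies
\begin{equation}\label{eq:osc}
\osc\xi\le4e(F+\omega)\sqrt{\Var_\mu(\xi)}.
\end{equation}
Fix $\theta_0\in\Theta$ and put $s=1/(2(F+\omega))$. Let $\mu'$ be the image of $\mu$ under
$\theta\mapsto(1-s)\theta+s\theta_0$. By convexity,
$d\mu'/d\mu\le(1-s)^{-F}e^{s\omega}\le e$. Therefore
\[
s\,|\xi(\theta_0)-\mu(\xi)|=|\mu'(\xi-\mu(\xi))|\le e\sqrt{\Var_\mu(\xi)},
\]
which proves~\eqref{eq:osc}.

Since $\eta\beta\le1/200$, equations \eqref{eq:var}--\eqref{eq:osc} give
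$F+\osc U_r\le2(F+\osc U_{r-1})$. So $F+\osc U_r\le2^rF$. As
$|\widehat\mu_r(\xi_r)|\le8\beta$, each $U_r$ is bounded by a deterministic constant, and all
expectations below are finite.

\textbf{Step 3: one round.} By Cauchy--Schwarz,
\[
\log\mu_r(e^{-\eta(D-\xi_r)})\le
\tfrac12\log\mu_r(e^{-2\eta D})+\tfrac12\log\mu_r(e^{2\eta\xi_r}).
\]
Since $e^{-x}\le1-\frac34x$ on $[0,\frac12]$, the first term is at most
$-\frac34\eta\mu_r(D)$. For small $c_0$, (R2) and~\eqref{eq:var} bound the second term by
$\eta\mu_r(\xi_r)+2c_2\eta^2\Var_{\mu_r}(\xi_r)$. Requiring also $160c_2c_0\le1/4$, we obtain
\begin{equation}\label{eq:round}
\E\log\mu_r(e^{-\eta(D-\xi_r)})\le-\frac\eta2d_r+\frac{\rho\eta}4D_* .
\end{equation}

\textbf{Step 4: summing the rounds.} Let $\Lambda(U)=\log\int_\Theta e^{-U}$, and let $h$
denote differential entropy. The Gibbs principle says that
$\Lambda(U)=\max_\mu\{h(\mu)-\mu(U)\}$, with maximizer proportional to $e^{-U}$. It gives
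\begin{align*}
r\Lambda\bigl((1-\tfrac1r)U_{r-1}\bigr)
&=r\,h(\mu_r)-(r-1)\mu_r(U_{r-1})\\
&\le(r-1)\Lambda(U_{r-1})+h(\mu_r)\\
&\le(r-1)\Lambda(U_{r-1})+\Lambda\bigl(\tfrac{\eta r}4D\bigr)+\tfrac{\eta r}4\mu_r(D).
\end{align*}
By~\eqref{eq:rec},
$\Lambda(U_r)=\Lambda((1-\frac1r)U_{r-1})+\log\mu_r(e^{-\eta(D-\xi_r)})$. Multiply by $r$,
take expectations, apply~\eqref{eq:round} and sum over $r$:
\begin{equation}\label{eq:sum}
\frac\eta4\sum_{r=1}^nr(d_r-\rho D_*)\le
\sum_{r=1}^n\Lambda\bigl(\tfrac{\eta r}4D\bigr)-n\,\E\Lambda(U_n).
\end{equation}

The functional $\Lambda$ is convex and decreasing. By Lemma~\ref{lem:secant},
$\E U_n=\eta\frac{n+1}2D\le\eta nD$ pointwise. Hence $\E\Lambda(U_n)\ge\Lambda(\eta nD)$.

For $0<t\le t'$, shrink $\Theta$ by the factor $t/t'$ towards a zero of the convex function
$D$. This change of variables gives $\Lambda(tD)\le\Lambda(t'D)+F\log(t'/t)$. The right side
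of~\eqref{eq:sum} is therefore at most $F\sum_r\log(4n/r)\le Fn\log(4e)$. By convexity
of~$D$,
\[
\E D(\widehat\theta)\le\frac2{n(n+1)}\sum_rr\,d_r\le\rho D_*+\frac{20F}{\eta n}.
\]
This is the required bound for the ideal process.

\textbf{Step 5: implementation.} By Step~2 and (R3), a round's draws can be produced in
polynomial time within total variation $1/(4n^2)$, as long as all earlier rounds were good.

Polynomially many bits of precision suffice. By~\eqref{eq:osc}, a good design has smallest
covariance eigenvalue at least $2^{-\mathrm{poly}}$. Also $\ell_\theta$ is
$2^{\mathrm{poly}}$-Lipschitz in $\theta$, by~\eqref{eq:bounded} and the bound
$|\partial_{\theta_k}\ell_\theta|\le\beta\|\varphi_k\|_2/\pi_{\min}$
of~\cite[Section~3]{dong}. Rounding the draws and the forward solutions therefore changes
each log-density by an exponentially small amount.

The actual and ideal processes can thus be coupled, round by round, to agree up to rounding
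with probability at least $1-1/n$. Stop the actual process at a polynomial time limit, and
return a fixed point of $\Theta$ if it fails or does not finish. Since $D\le4\beta$, the risk
increases by $O(\beta/n)$. \qed

\section{T4: Cost Recovery}

\subsection{Statement}

A plan determines its cost only up to the gauge of row and column constants. We measure the
cost error by
\[
\mathcal E(\widehat\theta,\theta)=\min_{f,g}\sum_{i,j}\pi_\theta(i,j)
\bigl(C_{\widehat\theta}(i,j)-C_\theta(i,j)-f_i-g_j\bigr)^2 .
\]
This is at least $\pi_{\min}\lambda_{\min}(\Sigma)|\widehat\theta-\theta|^2$, where $\Sigma$
is the gauge-cleaned Gram matrix of~\cite{dong}.

\begin{theorem}\label{thm:T4}
Let $F\ge2$, $n\ge F$ and $\eps\le1/2$. With the infima taken over proper estimators,
\[
\sup_{\mathrm{models}}\inf_{\widehat\theta}\sup_\theta\E\,\mathcal E(\widehat\theta,\theta)
\asymp\frac Fn,\qquad
\sup_{\mathrm{models}}\inf_{\widehat\theta}\sup_\theta\E\,\KL(\pi_\theta\|\pi_{\widehat\theta})
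\asymp\frac F{\eps n}.
\]
The efficient estimator of Theorem~\ref{thm:T3} attains both rates.
\end{theorem}

\subsection{Proof}

By~\eqref{eq:ell}, $\eps(\ell_\theta-\ell_{\widehat\theta})$ equals
$C_{\widehat\theta}-C_\theta$ modulo the gauge. Applying~\eqref{eq:self} with $P=\pi_\theta$
gives
\[
\mathcal E(\widehat\theta,\theta)\le20\eps\,\KL(\pi_\theta\|\pi_{\widehat\theta}).
\]
Both upper bounds now follow from Theorem~\ref{thm:T3}. Both lower bounds follow from a
model in which $\mathcal E$ has minimax risk $\gtrsim F/n$.

\textbf{The model.} Let $d=F-1$ and $p=1/(12n)$. There are three targets $j\in\{-1,0,1\}$,
each of mass $1/3$. Sources $1,\dots,d$ have mass $p$, and source $0$ has the remaining mass.
For $\theta\in[-1,1]^d$ put
\[
C_\theta(0,j)=0,\qquad C_\theta(k,j)=\tfrac12(|j|-j\theta_k)\quad(k\ge1).
\]
One further feature, with coefficient fixed at $1$, carries the term $|j|/2$.

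Let $\theta\in\{\pm1\}^d$. Since $dp\le1/12$, the entries $h_j=\pi_\theta(0,j)$ lie in
$[1/4,1/3]$. Row $k$ is proportional to $h_je^{-\beta C_\theta(k,j)}$. Its two entries of
zero cost, $j=0$ and $j=\theta_k$, therefore have mass at least $p/4$ each.

\textbf{Separation.} In the definition of $\mathcal E$, normalize $g_0=0$ and put
$g_*=\max(|g_{-1}|,|g_1|)$. Two entries of mass at least $u$ whose residuals differ by $v$
contribute at least $uv^2/2$. So row $0$ contributes at least $g_*^2/8$, and row $k$
contributes at least $\frac p8\bigl(\frac18(\widehat\theta_k-\theta_k)^2-g_*^2\bigr)$.
Summing,
\[
\mathcal E(\widehat\theta,\theta)\ge\frac p{64}|\widehat\theta-\theta|^2 .
\]

\textbf{Indistinguishability.} Let $\pi,\pi'$ be the plans of two sign vectors that differ
only at $k$. On the rows $i\ne k$ we have $\log(\pi/\pi')=f_i+g_j$, where
$g_j=\log(h_j/h_j')$ satisfies $|g_j|\le1/2$. The marginal constraints give
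\[
\sum_{i\ne k}\sum_j(\pi_{ij}-\pi'_{ij})\log\frac{\pi_{ij}}{\pi'_{ij}}
=\sum_jg_j(\pi'_{kj}-\pi_{kj})\le p .
\]
Use $(\sqrt x-\sqrt y)^2\le\frac14(x-y)\log(x/y)$ on these rows, and bound the contribution
of row $k$ by $2p$. This gives $2H^2(\pi,\pi')\le9p/4$. The two laws of the sample are
therefore within total variation $\sqrt{9np/4}<1/2$.

Under the uniform prior on $\{\pm1\}^d$, every estimator thus has
$|\widehat\theta_k-\theta_k|\ge1$ with probability at least $1/4$, for each $k$. Hence
$\E\,\mathcal E\ge pd/256\gtrsim F/n$. \qed

\section{Conclusion}

With known marginals, the exponential decay of $\pi_{\min}$ does not obstruct learning the
plan, since order $F\log(1/\eps)$ matched pairs suffice in every model. The obstruction at
small $\eps$ is computational. In polynomial time, order $F/\eps$ pairs suffice, and under
standard assumptions the exponent of $1/\eps$ cannot be lowered. An efficient method that
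does better must use structure beyond bounded linear or bilinear features.

\end{document}
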